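\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,mathrsfs,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\Lap}{\mathcal L}
\newcommand{\del}{\mathfrak d}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[Sharp instability and observation time]{Sharp instability and observation time in an inverse source problem for the stochastic multi-term time-fractional diffusion-wave equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper concerns the recovery of the factor $f$ in a random source $f(t)\dot B^H(x)$ of a multi-term time-fractional diffusion-wave equation. For every Hurst index and all orders up to two, we find the exact high-frequency behavior of the multiplier that links $|\hat f|^2$ to the variance of the boundary data. This sharpens the instability theorem of Feng, Yao, Li, and Wang and settles the case that they left open. It also gives the optimal time regularity for the direct problem and the optimal H\"older exponent for the inverse problem. When the highest order is two, we further determine how much data is needed to recover $f$ itself. Almost surely, $P\geq2$ sample paths determine $f$ up to sign if they are recorded for longer than $P/(P-1)$ after the source starts, and uniqueness fails for every shorter time.
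\end{abstract}

\maketitle

\section{Introduction}

Evolution equations with several time derivatives of fractional order describe media that relax on more than one time scale. Orders below one arise in subdiffusion \cite{MK}, while a second derivative accompanied by fractional ones models waves with power-law attenuation \cite{Sz}. When such a medium is excited by a source with an irregular spatial profile, it is natural to treat the profile as random and to ask what can be learned about the time course of the excitation.

We consider the problem
\begin{equation}\label{main}
\left\{
\begin{aligned}
&\sum_{k=1}^n\partial_t^{\alpha_k}u-\partial_{xx}u=f(t)\dot B^H(x),&&(x,t)\in D\times\R_+,\\
&u(x,0)=0,\quad\text{and }\ \partial_tu(x,0)=0\ \text{ if }\alpha_n>1,&&x\in D,\\
&\partial_xu(0,t)=0,\quad u(1,t)=0,&&t\in\R_+.
\end{aligned}
\right.
\end{equation}
Here $D=(0,1)$, and the Caputo derivatives have orders $0<\alpha_1<\dots<\alpha_n\leq2$ with $\alpha_1<2$. The function $f$ is real and deterministic, and $B^H$ is a fractional Brownian motion (fBm) with Hurst index $H\in(0,1)$. If $\alpha_n=2$, we write $\beta:=\alpha_{n-1}$ for the leading order of the damping. The direct problem asks for $u$ when $f$ is given. The inverse problem asks for $f$ when $u(0,\cdot)$ is observed.

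Deterministic sources have been studied in detail. The direct problem with several orders is treated in \cite{LLY}. In \cite{LZ}, the order and a source that is piecewise constant in time are recovered from the flux at two boundary points. Measurements made after the source has stopped are used in \cite{JK,Ja}. The order and the temporal factor are determined in \cite{AY} when the spatial factor is known. For random sources, most of the literature deals with noise in the time variable; see \cite{NHZ,FLW,LLZ} for fractional equations and \cite{WYZ,GYZ} for recent results on heat, wave, and Moore--Gibson--Thompson equations.

Spatial noise was considered by Gong, Li, Wang, and Xu \cite{GLWX} for $H=\frac12$ and a single order below one. The work closest to ours is that of Feng, Yao, Li, and Wang \cite{FYLW}, who introduced \eqref{main}. They showed that the variance of the Fourier transform of the data is
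\[
\mathbb V[\hat u(0,\omega)]=R(\omega)|\hat f(\omega)|^2
\]
with a positive multiplier $R$, so that $|\hat f|$ is uniquely determined. Their instability theorem \cite[Theorem 4.2]{FYLW} gives $R(\omega)\leq C|\omega|^{-\alpha_{\max}}$ for $H\geq\frac12$, where $\alpha_{\max}$ is the largest order below two. For $H<\frac12$ and $\alpha_n<2$ it gives $R(\omega)\to0$, and its proof yields the rate $|\omega|^{-\alpha_{\max}/2}$. The case $H<\frac12$, $\alpha_n=2$ was left open, and no lower bound on the rate was given. In both papers the missing phase is computed numerically from further experiments with masked sources. We know of no later improvement of these bounds.

Our first result, Theorem \ref{thm:inst}, determines the asymptotic behavior of $R$ in all cases, including the constants. In particular,
\[
c|\omega|^{-\gamma_+}\leq R(\omega)\leq C|\omega|^{-\gamma_-},\qquad|\omega|\geq1,
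\]
with the optimal exponents
\begin{equation}\label{gamma}
(\gamma_-,\gamma_+):=
\begin{cases}
\big(\alpha_n(1+H),\ \alpha_n(1+H)\big),&\alpha_n<2,\\
(2H+\beta,\ 2H+\beta),&\alpha_n=2,\ \beta\geq1,\\
(2H+2\beta-1,\ 2H+1),&\alpha_n=2,\ \beta<1.
\end{cases}
\end{equation}
None of the earlier rates is therefore sharp. In the open case, $R$ tends to zero if and only if $H+\beta>\frac12$. The exponent $\gamma_+$ gives the optimal H\"older stability for $|\hat f|$. The exponent $\gamma_-$ gives the optimal time regularity of $u$ (Theorem \ref{thm:direct}).

Our second result, Theorem \ref{thm:uniq}, concerns uniqueness when $\alpha_n=2$. We replace the variance over an infinite time by $P\geq2$ sample paths over a finite time, and we recover $f$ together with its phase. The realizations of the noise are unknown and no masks are used. The critical length of observation, counted from the moment the source starts, is
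\[
T_P:=\frac P{P-1}.
\]
Almost surely, a longer observation determines $\pm f$ and $H$, while a shorter one does not determine $f$ even up to a constant factor. For $P\geq3$ we do not decide the case of equality.

The first result starts from the frequency domain formulation and the isometry used in \cite{GLWX,FYLW}. The second starts from the cross-relation and coprimeness argument of multichannel blind deconvolution \cite{XLTK}. For finite filters, the corresponding length conditions come from the generic rank of Sylvester matrices \cite{HB}, and a generic rank can be checked on one example. Our main step, Lemma \ref{lm:transfer}, is a substitute for this principle in infinite dimensions. It turns a lower bound for one system of difference operators into an almost sure estimate for a system of convolutions with fBm paths. The obstruction at short times is a local system of convolution equations, of the kind that occurs in the two-circles problem \cite{BG}.

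Section \ref{sec:2} collects the tools. Section \ref{sec:3} contains the estimates of the Green function and the regularity of the solution. Uniqueness and instability are treated in Section \ref{sec:4}, and Section \ref{sec:5} lists some remaining questions.

\section{Preliminaries}\label{sec:2}

This section recalls what we need about the fBm and the Caputo derivative. We write $\hat v(\zeta)=\int_\R e^{-\ii\zeta y}v(y)\dd y$, where functions on an interval are extended by zero. The norm of $L^2(\R)$ is $\|\cdot\|$, and $\langle\omega\rangle=(1+\omega^2)^{1/2}$. The notation $X\sim Y$ means $X/Y\to1$, and $X\asymp Y$ means $cY\leq X\leq CY$ with positive constants.

\subsection{Fractional Brownian motion}

We regard $B^H$ as a centered Gaussian element of $E:=\{g\in C([0,1];\R):g(0)=0\}$. Its covariance has the spectral form \cite[Section 7.2]{ST}
\[
\E[B^H(x)B^H(y)]=\frac{c_H}{2\pi}\int_\R\frac{(e^{\ii\zeta x}-1)(e^{-\ii\zeta y}-1)}{|\zeta|^{1+2H}}\dd\zeta,\qquad c_H:=\Gamma(2H+1)\sin\pi H.
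\]
For $g\in E$ and $\phi\in C^1[0,1]$ with $\phi(1)=0$, we set $\int_D\phi\dd g:=-\int_D\phi'g\dd y$. Fubini's theorem gives the isometry (cf. \cite[Lemma 3.4]{FYLW})
\begin{equation}\label{iso}
\E\Big|\int_D\phi\dd B^H\Big|^2=\|\phi\|_H^2:=\frac{c_H}{2\pi}\int_\R|\hat\phi(\zeta)|^2|\zeta|^{1-2H}\dd\zeta.
\end{equation}
The same identity holds for step functions. Let $\mathcal H\subset E$ be the Cameron--Martin space of $B^H$.

\begin{lemma}\label{lm:CM}
If $h\in E\cap C^2[0,1]$, then $h\in\mathcal H$ and $\|h\|_{\mathcal H}\leq C\|h\|_{C^2}$.
\end{lemma}

\begin{proof}
Extend $h'$ to $v\in C_c^1(-1,2)$ with $\|v\|_{C^1}\leq C\|h\|_{C^2}$. Then $|\hat v(\zeta)|\leq C\|h\|_{C^2}\langle\zeta\rangle^{-1}$. For $\phi=\sum_lc_l\mathbf 1_{(0,x_l)}$ we have
\[
\Big|\sum_lc_lh(x_l)\Big|=\Big|\int_\R\phi v\dd y\Big|\leq C\|\phi\|_H\Big(\int_\R|\hat v|^2|\zeta|^{2H-1}\dd\zeta\Big)^{1/2}\leq C\|h\|_{C^2}\|\phi\|_H.
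\]
Since $\|\phi\|_H^2=\E|\sum_lc_lB^H(x_l)|^2$, this is the assertion.
\end{proof}

Let $\bm B$ consist of $P$ independent copies of $B^H$. The phrase ``almost every $\bm g\in E^P$'' refers to the law of $\bm B$. For each nonzero $\bm h\in\mathcal H^P$ there is a decomposition \cite{Bo}
\begin{equation}\label{split}
\bm B=\bm B^\perp+\xi\,\bm h/\|\bm h\|_{\mathcal H^P},
\end{equation}
where $\xi$ is a standard normal variable independent of $\bm B^\perp$.

We call a path $g\in E$ \emph{$H$-normalized} if
\begin{equation}\label{qv}
\lim_{m\to\infty}2^{m(2H-1)}\sum_{l=1}^{2^m}\big|g(l2^{-m})-g((l-1)2^{-m})\big|^2=1.
\end{equation}
By Gladyshev's theorem \cite{Gl}, $B^H$ is almost surely $H$-normalized. For a $C^1$ path the limit is zero. Hence an $H$-normalized path is not $C^1$, and it stays $H$-normalized when a $C^1$ path is added to it.

\subsection{Caputo fractional derivative}

Let $\Lap v(z)=\int_0^\infty e^{-zt}v(t)\dd t$. For smooth functions of exponential growth with zero initial data, the Caputo derivative satisfies
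\[
\Lap[\partial_t^\alpha v](z)=z^\alpha\Lap v(z),
\]
with the principal branch of the power. As usual, this identity defines $\partial_t^\alpha$ together with the zero initial conditions for less regular $v$.

We shall read supports from Laplace transforms. Let $\mathscr B$ be the algebra of functions that are holomorphic and bounded in some right half-plane, and define the \emph{delay} of $F\in\mathscr B$ by
\[
\del(F):=-\limsup_{x\to+\infty}x^{-1}\log|F(x)|\in[0,\infty].
\]
Clearly $\del(F_1+F_2)\geq\min\{\del(F_1),\del(F_2)\}$.

\begin{lemma}[cf. \cite{Ti,Le}]\label{lm:delay}
If $e^{-\sigma t}v\in L^2(\R_+)$ for some $\sigma$, then $\del(\Lap v)=\inf\supp v$. Moreover, $\del(F_1F_2)=\del(F_1)+\del(F_2)$ for all $F_1,F_2\in\mathscr B$.
\end{lemma}

The second statement is Titchmarsh's convolution theorem for the functions whose Laplace transforms are $z^{-2}F_1$ and $z^{-2}F_2$.

\section{The direct problem}\label{sec:3}

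We first solve \eqref{main} for each path of the noise. We then find the size of the stochastic integral of the Green function and deduce the optimal regularity in time.

\subsection{The problem in the frequency domain}

For $\Re z\geq0$, put
\[
s(z):=\sum_{k=1}^nz^{\alpha_k},\qquad\kappa(z):=\sqrt{s(z)}=a+\ii b.
\]

\begin{lemma}\label{lm:kappa}
For $\Re z\geq0$ and $z\neq0$, we have $s(z)\notin(-\infty,0]$, $|s(z)|\geq c|z|^{\alpha_n}$, and $a\geq c(\Re z)^{\alpha_n/2}$. If $\alpha_n=2$ and $F\in\mathscr B$, then $F\circ\kappa\in\mathscr B$ and $\del(F\circ\kappa)=\del(F)$.
\end{lemma}

\begin{proof}
By symmetry, let $\varphi=\arg z\in[0,\frac\pi2]$. If $\varphi>0$, all terms of $s$ have nonnegative imaginary part and $\Im z^{\alpha_1}>0$. This gives the first claim. The arguments of the terms lie in $[\alpha_1\varphi,\alpha_n\varphi]$, an interval of length at most $(2-\alpha_1)\frac\pi2<\pi$. Hence $0\leq\arg s\leq\alpha_n\varphi$, and projection on the bisector gives $|s|\geq c|z|^{\alpha_n}$. By concavity of $\log\cos$,
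\[
a\geq c|z|^{\alpha_n/2}\cos(\alpha_n\varphi/2)\geq c(|z|\cos\varphi)^{\alpha_n/2}.
\]
If $\alpha_n=2$, this bound shows that $F\circ\kappa\in\mathscr B$. The delays agree because $\kappa$ is real and continuous on $\R_+$ and $\kappa(x)\sim x$ as $x\to+\infty$.
\end{proof}

Let $\mu_j=(j-\frac12)\pi$ and $e_j(x)=\sqrt2\cos\mu_jx$ for $j\geq1$. These are the eigenfunctions of $-\partial_{xx}$ with the boundary conditions in \eqref{main}. Let $f\in L^2(\R_+)$, $g\in E$, and $\xi_j=\int_De_j\dd g$. We call $u$ a \emph{mild solution} with noise path $g$ if $e^{-t}u\in L^2(D\times\R_+)$ and the coefficients $u_j=(u,e_j)_{L^2(D)}$ satisfy
\begin{equation}\label{modes}
(s(z)+\mu_j^2)\Lap u_j(z)=\xi_j\Lap f(z),\qquad\Re z>1.
\end{equation}
The solution of \eqref{main} corresponds to $g=B^H$.

Two extensions of a path will be used. Let $g^\sharp(y)=g(1-|y|)$ for $|y|\leq1$ and $g^\sharp(y)=0$ otherwise. Let $g^\flat(y)=g^\sharp(y-1)$ for $y\leq2$, and $g^\flat(y+2)=-g^\flat(y)$ for $y\geq0$. Integration by parts and a geometric series give, for $\Re\kappa>0$,
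\begin{equation}\label{Phi}
\Phi_g(\kappa):=\int_D\frac{\sinh\kappa(1-y)}{\kappa\cosh\kappa}\dd g(y)=\frac1{2\cosh\kappa}\int_\R e^{\kappa y}g^\sharp(y)\dd y=\Lap g^\flat(\kappa).
\end{equation}

\begin{lemma}\label{lm:exist}
There is a unique mild solution $u=u_{f,g}$. It satisfies $e^{-t}u\in C(\overline D;L^2(\R_+))$ and
\begin{equation}\label{trace}
\Lap u(0,z)=\Lap f(z)\,\Phi_g(\kappa(z)).
\end{equation}
\end{lemma}

\begin{proof}
Uniqueness follows from \eqref{modes}. The numbers $\xi_j/\mu_j$ are the coefficients of $g$ in the orthonormal basis $\sqrt2\sin\mu_jy$, so they are square summable. Moreover,
\[
\sum_j\frac{\mu_j^2}{|s+\mu_j^2|^2}\leq\sum_j\frac1{a^2+(|b|-\mu_j)^2}\leq C,\qquad\Re z\geq1,
\]
by Lemma \ref{lm:kappa}. Thus $\sum_j\xi_je_j(x)/(s+\mu_j^2)$ is bounded and converges uniformly for $x\in\overline D$ and $\Re z\geq1$. Multiplying by $\Lap f$ and applying the Paley--Wiener theorem, we obtain $u$ and its continuity in $x$. In the same sine basis, $\cosh\kappa(1-y)/\cosh\kappa$ has the coefficients $\sqrt2\mu_j/(s+\mu_j^2)$. By Parseval's identity, the series at $x=0$ equals $\Phi_g(\kappa)$.
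\end{proof}

\subsection{The Green function}

Let $\phi_\kappa(y)=\sinh\kappa(1-y)$ on $D$. At the frequency $\omega\neq0$, the Green function with one argument at the point of observation is
\[
G_\omega(0,y)=-\frac{\phi_\kappa(y)}{\kappa\cosh\kappa},\qquad\kappa=\kappa(\ii\omega),
\]
and $G_0(0,y)=y-1$. The two quantities to be estimated are
\[
R(\omega):=\E\Big|\int_DG_\omega(0,y)\dd B^H(y)\Big|^2,\qquad Q(\omega):=\sum_j\frac{\|e_j\|_H^2}{|s(\ii\omega)+\mu_j^2|^2}.
\]
Put $S(a)=\sinh(2a)/(4a)$ and $S(0)=\frac12$, so that $S(a)\asymp e^{2a}/(1+a)$ for $a\geq0$.

\begin{lemma}\label{lm:asym}
Let $\kappa=a+\ii b$ with $a,b\geq0$. If $|\kappa|\to\infty$ and $\arg\kappa\to\theta\in[0,\frac\pi2]$, then $\|\phi_\kappa\|^2\sim S(a)$ and
\[
\|\phi_\kappa\|_H^2\sim\Gamma(2H+1)\cos\big((1-2H)\theta\big)\,|\kappa|^{1-2H}S(a).
\]
\end{lemma}

\begin{proof}
Direct integration gives $\|\phi_\kappa\|^2=S(a)-\sin(2b)/(4b)$, which implies the first claim. It also gives
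\begin{equation}\label{phihat}
2\hat\phi_\kappa(\zeta)=\frac{e^\kappa-e^{-\ii\zeta}}{\kappa+\ii\zeta}+\frac{e^{-\kappa}-e^{-\ii\zeta}}{\kappa-\ii\zeta}.
\end{equation}

Suppose that $\theta<\frac\pi2$. Then $a\sim|\kappa|\cos\theta\to\infty$. By \eqref{phihat}, the function $2|\kappa|e^{-\kappa}\hat\phi_\kappa(|\kappa|\eta)$ is bounded by $C\langle\eta\rangle^{-1}$ and tends to $(e^{\ii\theta}+\ii\eta)^{-1}$. Dominated convergence in \eqref{iso} yields
\[
\|\phi_\kappa\|_H^2\sim\frac{c_He^{2a}}{8\pi|\kappa|^{2H}}\int_\R\frac{|\eta|^{1-2H}\dd\eta}{1+2\eta\sin\theta+\eta^2}
=\frac{c_He^{2a}}{8|\kappa|^{2H}}\cdot\frac{\cos((1-2H)\theta)}{\sin(\pi H)\cos\theta}.
\]
Here we used the classical integral
\[
\int_0^\infty\frac{x^\nu\dd x}{1+2x\cos\vartheta+x^2}=\frac{\pi\sin\nu\vartheta}{\sin\nu\pi\,\sin\vartheta},\qquad|\nu|<1,\quad0<\vartheta<\pi,
\]
with $\nu=1-2H$ and $\vartheta=\frac\pi2\pm\theta$; at $\nu=0$ it is read as a limit. Since $S(a)\sim e^{2a}/(8|\kappa|\cos\theta)$, the claim follows.

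Suppose that $\theta=\frac\pi2$. Then $b\sim|\kappa|$ and $1+a=o(b)$. Fix $\epsilon\in(0,1)$ and let $I=\{\zeta:||\zeta|-b|\leq\epsilon b\}$. Outside $I$, \eqref{phihat} gives $|\hat\phi_\kappa(\zeta)|\leq C_\epsilon e^a/(b+|\zeta|)$. Therefore
\[
\int_{\R\setminus I}|\hat\phi_\kappa|^2\big(|\zeta|^{1-2H}+b^{1-2H}\big)\dd\zeta\leq C_\epsilon e^{2a}b^{-2H}=o\big(b^{1-2H}S(a)\big).
\]
On $I$, the ratio $(|\zeta|/b)^{1-2H}$ lies between $1-\epsilon$ and $(1-\epsilon)^{-1}$. Since $\epsilon$ is arbitrary, Plancherel's theorem gives $\|\phi_\kappa\|_H^2\sim c_Hb^{1-2H}\|\phi_\kappa\|^2$. This is the claim, because $\cos((1-2H)\frac\pi2)=\sin\pi H$.
\end{proof}

\begin{corollary}\label{cor:R}
The functions $R$ and $Q$ are even, positive, and continuous, and $Q\asymp R$ on $\R$. With $a+\ii b=\kappa(\ii\omega)$, as $\omega\to+\infty$,
\begin{equation}\label{Rasym}
R(\omega)\sim\Gamma(2H+1)\cos\Big(\frac{(1-2H)\pi\alpha_n}4\Big)\,\omega^{-\alpha_n(H+\frac12)}\,\frac{S(a)}{\sinh^2a+\cos^2b}.
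\end{equation}
With the exponents \eqref{gamma},
\begin{equation}\label{Rbounds}
c\langle\omega\rangle^{-\gamma_+}\leq R(\omega)\leq C\langle\omega\rangle^{-\gamma_-},\qquad\omega\in\R.
\end{equation}
Every interval $[W,2W]$ with $W\geq1$ contains points $\omega_\pm$ with $R(\omega_\pm)\asymp W^{-\gamma_\pm}$.
\end{corollary}

\begin{proof}
The function $G_\omega(0,\cdot)$ is nonzero and depends continuously on $\omega$ in $C^1[0,1]$, so $R$ is positive and continuous. Since $e_j$ is a unimodular multiple of $\sqrt2\phi_{\ii\mu_j}$, Lemma \ref{lm:asym} gives
\begin{equation}\label{ej}
\|e_j\|_H^2\asymp\mu_j^{1-2H}.
\end{equation}
Hence the series for $Q$ converges locally uniformly. Evenness follows by conjugation.

As $\omega\to+\infty$, we have $|\kappa|\sim\omega^{\alpha_n/2}$ and $\arg\kappa\to\pi\alpha_n/4$. Since $|\cosh\kappa|^2=\sinh^2a+\cos^2b$, Lemma \ref{lm:asym} gives \eqref{Rasym}. Furthermore,
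\begin{equation}\label{a}
a\sim\cos\Big(\frac{\pi\alpha_n}4\Big)\omega^{\alpha_n/2}\quad\text{if }\alpha_n<2,\qquad
a\sim\frac12\sin\Big(\frac{\pi\beta}2\Big)\omega^{\beta-1}\quad\text{if }\alpha_n=2.
\end{equation}
The second relation follows from $2ab=\Im s$ and $b\sim\omega$. The last factor in \eqref{Rasym} satisfies
\begin{equation}\label{envelope}
\frac{\tanh a}{2a}\leq\frac{S(a)}{\sinh^2a+\cos^2b}\leq\frac{\coth a}{2a},
\end{equation}
with equality on the left when $\cos^2b=1$ and on the right when $\cos b=0$. Both cases occur in $[W,2W]$ for large $W$, since $b$ is continuous and $b\sim\sin(\pi\alpha_n/4)\omega^{\alpha_n/2}$. The two bounds in \eqref{envelope} are comparable to $(1+a)^{-1}$ and $a^{-1}+a^{-2}$. With \eqref{a}, this proves \eqref{Rbounds} and the statement about $\omega_\pm$, which is trivial for bounded $W$.

It remains to compare $Q$ and $R$ for large $\omega$. The coefficients of $G_\omega(0,\cdot)$ in the basis $e_j$ are $-\sqrt2/(s+\mu_j^2)$. By Lemma \ref{lm:asym} and \eqref{ej},
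\[
R\asymp|\kappa|^{1-2H}\sum_j|s+\mu_j^2|^{-2},\qquad Q\asymp\sum_j\mu_j^{1-2H}|s+\mu_j^2|^{-2}.
\]
Let $J=\{j:\frac12|\kappa|\leq\mu_j\leq2|\kappa|\}$. For $j\notin J$ we have $|s+\mu_j^2|\geq\frac35(|\kappa|^2+\mu_j^2)$. Thus, for $\nu\in\{0,1-2H\}$,
\[
\sum_{j\notin J}\mu_j^\nu|s+\mu_j^2|^{-2}\leq C|\kappa|^{\nu-3}\leq C\sum_{j\in J}\mu_j^\nu|s+\mu_j^2|^{-2}.
\]
Both series are therefore comparable to their parts over $J$, where $\mu_j\asymp|\kappa|$.
\end{proof}

\subsection{The well-posedness}

Let $\mathscr H^q$ be the Sobolev space on $\R$ with squared norm $\int_\R\langle\omega\rangle^{2q}|\hat v|^2\dd\omega$. For $p\geq0$, let $\mathscr H_+^p$ consist of the real functions in $\mathscr H^p$ that vanish for $t<0$.

\begin{theorem}\label{thm:direct}
Let $p\geq0$ and $q\in\R$. The mild solution of \eqref{main} satisfies
\begin{equation}\label{reg}
\E\|u\|^2_{\mathscr H^q(\R;L^2(D))}\leq C\|f\|^2_{\mathscr H^p}\qquad\text{for all }f\in\mathscr H_+^p,
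\end{equation}
with some constant $C$, if and only if $q\leq p+\gamma_-/2$.
\end{theorem}

\begin{proof}
By Lemma \ref{lm:kappa}, each $(s(z)+\mu_j^2)^{-1}$ is bounded and continuous for $\Re z\geq0$. Hence $u_j\in L^2(\R_+)$, and \eqref{modes} holds almost everywhere on the imaginary axis. It follows that
\[
\E\|u\|^2_{\mathscr H^q(\R;L^2(D))}=\int_\R\langle\omega\rangle^{2q}Q(\omega)|\hat f(\omega)|^2\dd\omega,
\]
and Corollary \ref{cor:R} gives sufficiency.

For necessity, take a real $\chi\in C_c^\infty(0,\infty)$ with $\|\chi\|^2=1/\pi$. For $\omega_0>0$, set $f_{\epsilon,\omega_0}(t)=\sqrt\epsilon\,\chi(\epsilon t)\cos\omega_0t$. Every even continuous function $M$ of polynomial growth satisfies
\begin{equation}\label{packet}
\lim_{\epsilon\to0}\int_\R M(\omega)|\hat f_{\epsilon,\omega_0}(\omega)|^2\dd\omega=M(\omega_0).
\end{equation}
Thus \eqref{reg} implies $Q(\omega_0)\leq C\langle\omega_0\rangle^{2p-2q}$. Taking the points $\omega_-$ of Corollary \ref{cor:R} gives $q\leq p+\gamma_-/2$.
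\end{proof}

The estimate stated in \cite[Theorem 3.7]{FYLW} is \eqref{reg} with $p=q=2$. Theorem \ref{thm:direct} improves it whenever $\gamma_->0$, and shows that it does not hold when $\alpha_n=2$ and $H+\beta<\frac12$. The discrepancy comes from the bound $\|G_\omega(0,\cdot)\|\leq C|s|^{-1/2}$ in \cite[Lemma 3.2]{FYLW}. When $\alpha_n=2$ and $\beta<1$, that bound fails at the resonances $\cos b=0$.

\section{The inverse problem}\label{sec:4}

We first determine when finitely many sample paths identify the source. We then return to the variance data and quantify the instability of the recovery of $|\hat f|$.

\subsection{Uniqueness}

Fix $P\geq2$. Let $L^2_\tau$ denote the square integrable functions, scalar or vector valued, that are supported in $[-\tau,\tau]$. For each $\eta>0$ there is a real function $\psi$ with
\begin{equation}\label{psi}
\psi\in C_c^\infty(-\eta,\eta),\qquad\hat\psi(0)=1,\qquad|\hat\psi(\zeta)|\leq Ce^{-4|\zeta|^{3/4}}\quad(\zeta\in\R).
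\end{equation}
A bump function of Gevrey order $\frac54$ has these properties; see \cite[Theorem 1.3.5]{Ho}.

\begin{lemma}\label{lm:transfer}
Let $A_1,\dots,A_P$ be real matrices of the same size, and put
\[
\mathcal A_{\bm g}w:=\sum_{i=1}^Pg_i^\sharp*A_iw,\qquad\bm g\in E^P.
\]
Let $0<\tau<\tau'$. Suppose that there are even real finite measures $\nu_i$, compactly supported in $(-1,1)$, such that $\mathcal A^0w:=\sum_i\nu_i*A_iw$ satisfies $\|\mathcal A^0w\|\geq c\|w\|$ on $L^2_{\tau'}$. Then, for almost every $\bm g$, there is a constant $C$ such that
\begin{equation}\label{apriori}
|\hat w(\zeta)|\leq Ce^{|\zeta|^{3/4}}\|\mathcal A_{\bm g}w\|\qquad\text{for all }w\in L^2_\tau\text{ and }\zeta\in\R.
\end{equation}
In particular, $\mathcal A_{\bm g}$ is injective on $L^2_\tau$.
\end{lemma}

\begin{proof}
For an integer $L\geq1$, let $V_L\subset L^2_{\tau'}$ consist of the functions whose components are complex combinations of
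\[
\sin\frac{\pi l(y+\tau')}{2\tau'},\qquad l\in\mathbb N,\quad\frac{\pi l}{2\tau'}\leq2L.
\]
Its dimension $d_L$ is at most $CL$, and $\|w'\|\leq2L\|w\|$ on $V_L$. Let $D_L(\bm g)$ be the Gram determinant of the image under $\mathcal A_{\bm g}$ of an orthonormal basis of $V_L$. It equals the product of the squared singular values of $\mathcal A_{\bm g}|_{V_L}$, and it is a homogeneous polynomial of degree $2d_L$ in $\bm g$.

\emph{Step 1: a lower bound for the determinant.} Let $\varphi\geq0$ be an even function in $C_c^\infty(-1,1)$ with integral one, and let $\varphi_L(y)=L^2\varphi(L^2y)$. For large $L$, define $\bm h\in E^P$ by $h_i^\sharp=\varphi_L*\nu_i$. Lemma \ref{lm:CM} gives $\|\bm h\|_{\mathcal H^P}\leq CL^6$. For $w\in V_L$,
\[
\|\mathcal A_{\bm h}w-\mathcal A^0w\|\leq CL^{-2}\|w'\|\leq CL^{-1}\|w\|.
\]
Hence $D_L(\bm h)\geq(c/2)^{2d_L}$ for large $L$.

Now use \eqref{split} and condition on $\bm B^\perp$. Then $D_L(\bm B)$ is a polynomial in $\xi$ of degree $2d_L$, with leading coefficient
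\[
D_L(\bm h)\|\bm h\|_{\mathcal H^P}^{-2d_L}\geq(c_1L^{-6})^{2d_L}.
\]
The conditional probability that $\xi$ is within $L^{-3}$ of one of the complex roots is at most $Cd_LL^{-3}\leq CL^{-2}$. Outside this event, $D_L(\bm B)\geq(c_1L^{-9})^{2d_L}$. By the Borel--Cantelli lemma, almost every $\bm g$ satisfies
\begin{equation}\label{det}
D_L(\bm g)\geq e^{-CL\log L}\qquad\text{for all large }L.
\end{equation}
Fix such a $\bm g$. The constants below may depend on it, but not on $w$ or $L$.

\emph{Step 2: an approximate null vector produces many.} Let $0\neq w\in L^2_\tau$. Scale $w$ so that the maximum of $e^{-|\zeta|^{3/4}}|\hat w(\zeta)|$ is one, and let it be attained at $\zeta_0$. It suffices to find an integer $L_0$, independent of $w$, for which
\begin{equation}\label{contra}
\|\mathcal A_{\bm g}w\|\leq e^{-L_0^{3/4}}
\end{equation}
is impossible. Assume \eqref{contra}, and put $L=\max\{L_0,\lceil|\zeta_0|\rceil\}$ and $N=\lfloor\sqrt L\rfloor$. Take $\psi$ as in \eqref{psi} with $\eta=\tau'-\tau$. For a polynomial $q$ of degree less than $N$, let $|q|_1$ be the sum of the moduli of its coefficients, and define $v_q\in L^2_{\tau'}$ by
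\[
\hat v_q(\zeta)=e^{-|\zeta_0|^{3/4}}\,q(\zeta-\zeta_0)\,\hat\psi(\zeta-\zeta_0)\,\hat w(\zeta).
\]
We have $|q(x)|\leq e^{CN\log N}e^{|x|^{3/4}}|q|_1$ on $\R$, and the function $|x|^{3/4}$ is subadditive. Since $\mathcal A_{\bm g}$ commutes with scalar convolutions and $L\leq L_0+|\zeta_0|$, we obtain
\begin{equation}\label{vq}
|\hat v_q(\zeta)|\leq e^{CN\log N-2|\zeta-\zeta_0|^{3/4}}|q|_1,\qquad
\|\mathcal A_{\bm g}v_q\|\leq e^{CN\log N-L^{3/4}}|q|_1.
\end{equation}

Let $\Pi$ be the orthogonal projection onto $V_L$. The $l$th sine coefficient of $v_q$ is bounded by $C\max_\pm|\hat v_q(\pm\pi l/(2\tau'))|$. For $|\zeta|>2L$ we have $|\zeta-\zeta_0|\geq|\zeta|/2\geq L$. Summing the first bound in \eqref{vq} over these frequencies gives
\begin{equation}\label{tail}
\|v_q-\Pi v_q\|\leq e^{CN\log N-L^{3/4}}|q|_1.
\end{equation}

For a lower bound, note that $|\hat v_1(\zeta_0)|=1$ and $|\hat v_1(\zeta)|\leq Ce^{-3|\zeta-\zeta_0|^{3/4}}$. Thus $\|v_1\|\leq C$, and the derivative of $\hat v_1$ is bounded by a constant because $v_1\in L^2_{\tau'}$. Hence $|\hat v_1|\geq\frac12$ on an interval of fixed length centered at $\zeta_0$. On a fixed interval, the $L^2$ norm of $q$ is at least $e^{-CN}|q|_1$, as is seen by expanding $q$ in Legendre polynomials. Therefore
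\begin{equation}\label{low}
\|v_q\|\geq e^{-CN}|q|_1.
\end{equation}

Since $N\log N=o(L^{3/4})$, the estimates \eqref{vq}--\eqref{low} have the following consequence when $L_0$ is large. The functions $\Pi v_q$ form an $N$-dimensional subspace of $V_L$, on which $\mathcal A_{\bm g}$ has norm at most $e^{-L^{3/4}/2}$. By the min-max principle, at least $N$ singular values of $\mathcal A_{\bm g}|_{V_L}$ obey this bound. The others are at most $\|\mathcal A_{\bm g}\|\leq C$. Hence
\[
D_L(\bm g)\leq e^{CL-NL^{3/4}}.
\]
As $NL^{3/4}\sim L^{5/4}$, this contradicts \eqref{det} for every $L\geq L_0$, provided that $L_0$ is large enough.
\end{proof}

We apply the lemma to two operators. The first acts on vectors $(w_i)_{i\leq P}$, and the second acts on antisymmetric matrices $(w_{ij})_{i,j\leq P}$:
\[
\mathcal S_{\bm g}w=\sum_{i=1}^Pg_i^\sharp*w_i,\qquad
(\mathcal K_{\bm g}w)_{ijk}=g_i^\sharp*w_{jk}+g_j^\sharp*w_{ki}+g_k^\sharp*w_{ij}\quad(1\leq i,j,k\leq P).
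\]

\begin{lemma}\label{lm:SK}
For almost every $\bm g\in E^P$, the estimate \eqref{apriori} holds for $\mathcal S_{\bm g}$ whenever $0<\tau<\frac1{P-1}$, and for $\mathcal K_{\bm g}$ whenever $0<\tau<\frac{P-2}{P-1}$.
\end{lemma}

\begin{proof}
It is enough to treat rational $\tau$, and hence a fixed $\tau$. Choose $\tau'>\tau$ and $\ell<\frac1{P-1}$ such that $\tau'<\ell$ in the first case and $\tau'<(P-2)\ell$ in the second. Let $X$ denote convolution with $\delta_\ell+\delta_{-\ell}$, and let $\nu_i$ be the kernel of $X^{i-1}$. These measures are even and supported in $(-1,1)$.

The operator $\mathcal A^0$ acts separately on each coset $y+\ell\mathbb Z$, $0\leq y<\ell$. On functions supported in $[-\tau',\tau']$, this action is given by one of finitely many matrices. If all of them are injective, integration in $y$ gives the hypothesis of Lemma \ref{lm:transfer}. So let $w$ be defined on one coset and supported in $[-\tau',\tau']$, with $\mathcal A^0w=0$. Note that $X$ increases the diameter of the support of a nonzero finitely supported sequence by exactly $2\ell$. In particular, $X$ is injective on such sequences.

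In the first case, $\sum_iX^{i-1}w_i=0$. If $i$ is the smallest index with $w_i\neq0$, then $w_i=-X\sum_{j>i}X^{j-i-1}w_j$. Its support therefore has diameter at least $2\ell>2\tau'$, which is impossible.

In the second case, put $U_{ij}=w_{i,j+1}-Xw_{ij}$ for $j<P$. The equation with indices $(i,j,j+1)$ reads
\[
X^{i-1}w_{j,j+1}=X^{j-1}U_{ij}.
\]
Comparing $i=1$ with $i=P$, we get $U_{Pj}=X^{P-1}U_{1j}$. The support of $U_{Pj}$ has diameter at most $2\tau'+2\ell<2(P-1)\ell$, so $U_{1j}=0$ for all $j<P$. Since $w_{11}=0$, induction gives $w_{1j}=0$ for all $j$. The equation with indices $(1,j,k)$ then gives $w_{jk}=0$.
\end{proof}

The estimate for $\mathcal K_{\bm g}$ will give uniqueness. The estimate for $\mathcal S_{\bm g}$ produces the obstruction at short times, as follows.

\begin{lemma}\label{lm:odd}
Let $\bm g$ satisfy the conclusion of Lemma \ref{lm:SK}, and let $1<T_*<T_P$. There is a real odd function $r\in C_c^\infty(\R)$, not identically zero on $(0,T_*)$, such that
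\[
g_i^\sharp*r=0\quad\text{on }(1-T_*,T_*-1),\qquad i=1,\dots,P.
\]
\end{lemma}

\begin{proof}
Choose $\sigma$ and $\eta$ with $0<\eta<T_*-1<\sigma$ and $\sigma+2\eta<\frac1{P-1}$. Let $\mathscr R$ be the closure of $\mathcal S_{\bm g}(L^2_\sigma)$ in $L^2(\R)$. Write $M_tv=\frac12(v(\cdot-t)+v(\cdot+t))$, and fix a real odd function $0\neq\phi\in L^2_\eta$. We claim that $M_t\phi\notin\mathscr R$ for some $t\in[0,1]$.

Suppose otherwise, and take $\psi$ as in \eqref{psi}. By \eqref{apriori}, $\|\psi*w\|\leq C\|\mathcal S_{\bm g}w\|$ on $L^2_\sigma$. If $w_l\in L^2_\sigma$ and $\mathcal S_{\bm g}w_l\to M_t\phi$, then $\psi*w_l$ is a Cauchy sequence. Its limit $w^t\in L^2_{\sigma+\eta}$ satisfies
\[
\mathcal S_{\bm g}w^t=M_t(\psi*\phi),\qquad0\leq t\leq1.
\]
Since $\psi*\phi\neq0$, we have $w^0\neq0$. Let $y_0=\max\{|y|:y\in\supp w^0\}$ and $t=\sigma+2\eta-y_0\in(0,1)$. Then $M_tw^0\in L^2_{\sigma+2\eta}$, and its support contains one of the points $\pm(\sigma+2\eta)$. Thus $M_tw^0-w^t$ is a nonzero element of $L^2_{\sigma+2\eta}$ in the kernel of $\mathcal S_{\bm g}$. This contradicts Lemma \ref{lm:SK} and proves the claim.

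For such a $t$, let $r_0\neq0$ be the orthogonal projection of $M_t\phi$ onto $\mathscr R^\perp$. The space $\mathscr R\subset L^2_{1+\sigma}$ is invariant under reflection and conjugation, so $r_0$ is real, odd, and compactly supported. It is not orthogonal to $M_t\phi\in L^2_{1+\eta}$, so it does not vanish identically on $(0,T_*)$. Since $g_i^\sharp$ is even, orthogonality to $\mathscr R$ means that $g_i^\sharp*r_0=0$ on $(-\sigma,\sigma)$ for each $i$. Convolving $r_0$ with an even mollifier of sufficiently small support gives $r$.
\end{proof}

Let $f,\tilde f\in L^2(\R_+)$ be real and $\bm g,\tilde{\bm g}\in E^P$. We say that $(f,\bm g)$ and $(\tilde f,\tilde{\bm g})$ have \emph{the same data up to time $T$} if
\[
u_{f,g_i}(0,t)=u_{\tilde f,\tilde g_i}(0,t)\quad\text{for a.e. }t\in(0,T),\qquad i=1,\dots,P.
\]

\begin{theorem}\label{thm:uniq}
Let $\alpha_n=2$, $H\in(0,1)$, and $P\geq2$. For almost every $\bm g\in E^P$, the following holds for all $T>0$ and all real $f\in L^2(\R_+)$ with $t_0:=\inf\supp f<T$.
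\begin{enumerate}
\item[(i)] Let $T-t_0>\frac P{P-1}$. If $(\tilde f,\tilde{\bm g})$ has the same data as $(f,\bm g)$ up to time $T$, then there is a real $c\neq0$ such that $\tilde{\bm g}=c\bm g$, and $\tilde f=f/c$ on $(0,T)$. If, in addition, $\tilde g_1$ is $\tilde H$-normalized for some $\tilde H\in(0,1)$, then $\tilde H=H$ and $c=\pm1$.
\item[(ii)] Let $T-t_0<\frac P{P-1}$. There is a pair $(\tilde f,\tilde{\bm g})$ with the same data as $(f,\bm g)$ up to time $T$, such that $\tilde f$ is not a multiple of $f$ on $(0,T)$. The quantity $\|\tilde f-f\|+\sum_i\|\tilde g_i-g_i\|_{C^2}$ can be made arbitrarily small. In particular, each $\tilde g_i$ is $H$-normalized and $\tilde g_i-g_i\in\mathcal H$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $F_i$ be the Fourier transform of $g_i^\sharp$, that is, the even entire function
\[
F_i(\zeta)=2\int_D\cos(\zeta(1-y))\,g_i(y)\dd y.
\]
Almost every $\bm g$ satisfies the conclusion of Lemma \ref{lm:SK} and has the following properties:
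\begin{enumerate}
\item[(a)] each $g_i$ is $H$-normalized, and $g_1(1/l)\neq0$ for all $l\in\mathbb N$;
\item[(b)] $F_1$ and $F_2$ have no common zero in $\mathbb C$;
\item[(c)] $|F_1(\mu_j)|\geq j^{-3}$ for all large $j$.
\end{enumerate}
Property (a) is clear. For (b), condition on $g_1$. The function $F_1$ has countably many zeros, and at each of them $F_2$ is a Gaussian variable with positive variance by \eqref{iso}. For (c), note that $|F_1(\mu_j)|=\sqrt2\mu_j^{-1}|\int_De_j\dd g_1|$. By \eqref{ej}, the inequality in (c) fails with probability at most $Cj^{H-5/2}$, which is summable.

Fix such a $\bm g$ and put $T_*=T-t_0$. By \eqref{trace} and Lemma \ref{lm:delay}, equality of the data is equivalent to
\begin{equation}\label{same}
\del(Z_i)\geq T\quad\text{for all }i,\qquad Z_i:=\Lap f\cdot(\Phi_{g_i}\circ\kappa)-\Lap\tilde f\cdot(\Phi_{\tilde g_i}\circ\kappa).
\end{equation}

(i) Put $\Delta_{ij}=\Phi_{g_i}\Phi_{\tilde g_j}-\Phi_{g_j}\Phi_{\tilde g_i}$. Then
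\[
\Lap f\cdot(\Delta_{ij}\circ\kappa)=Z_i\cdot(\Phi_{\tilde g_j}\circ\kappa)-Z_j\cdot(\Phi_{\tilde g_i}\circ\kappa),
\]
so Lemmas \ref{lm:delay} and \ref{lm:kappa} give $\del(\Delta_{ij})\geq T_*$. The functions
\[
w_{ij}:=g_i^\sharp*\tilde g_j^\sharp-g_j^\sharp*\tilde g_i^\sharp
\]
are even, continuous, and supported in $[-2,2]$. By \eqref{Phi},
\[
\Lap[w_{ij}(2-\cdot)](z)=(1+e^{-2z})^2\Delta_{ij}(z).
\]
Hence $w_{ij}(y)=0$ for $|y|>2-T_*$. If $T_*\geq2$, this gives $w=0$. Otherwise $0<2-T_*<\frac{P-2}{P-1}$. Since $\mathcal K_{\bm g}w=0$ by the definition of $w$, Lemma \ref{lm:SK} again gives $w=0$.

Let $\tilde F_i$ be the Fourier transform of $\tilde g_i^\sharp$. We have shown that $F_i\tilde F_j=F_j\tilde F_i$. By (b), the function $m=\tilde F_1/F_1=\tilde F_2/F_2$ is entire. It is even, and $\tilde F_i=mF_i$ for all $i$. To show that $m$ is constant, we use three classical facts.
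\begin{itemize}
\item An entire quotient of functions of exponential type has exponential type \cite[Chapter I]{Le}.
\item The indicator of a product of two such functions is the sum of their indicators if one factor is bounded on $\R$, and hence of completely regular growth \cite[Chapters III and V]{Le}.
\item A function of exponential type zero that is bounded on the integers is constant \cite[Section 10.2]{Boas}.
\end{itemize}
By (a), the convex hull of $\supp g_1^\sharp$ is $[-1,1]$, so the indicator of $F_1$ is $|\sin\vartheta|$. That of $\tilde F_1$ is at most $|\sin\vartheta|$. Thus $m$ has exponential type zero. By (c), $|m(\pm\mu_j)|\leq Cj^3$. If $m_2$ is the Taylor polynomial of $m$ of degree two, then $(m-m_2)/\zeta^3$ has type zero and is bounded on $\pi(\mathbb Z+\frac12)$. Hence $m$ is a polynomial. If this even polynomial were not constant, then $\zeta^2F_1\in L^2(\R)$ and $g_1\in C^1$, contrary to (a).

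So $m$ is a real constant $c$, and $\tilde{\bm g}=c\bm g$. Now $Z_1=\Lap(f-c\tilde f)\cdot(\Phi_{g_1}\circ\kappa)$, and $\del(\Phi_{g_1})=\inf\supp g_1^\flat=0$. By \eqref{same}, $f=c\tilde f$ on $(0,T)$, which also shows that $c\neq0$. If $\tilde g_1$ is $\tilde H$-normalized, then \eqref{qv} gives $c^24^{l(\tilde H-H)}\to1$ as $l\to\infty$. Hence $\tilde H=H$ and $c^2=1$.

(ii) If $T_*\leq1$, take any real $0\neq\rho\in C_c^\infty(0,T_*)$. If $T_*>1$, take $\rho=r\mathbf 1_{(0,\infty)}$ with $r$ from Lemma \ref{lm:odd}. Define
\[
h_i(y)=\int_0^y\rho(y-x)g_i(x)\dd x,\qquad0\leq y\leq1.
\]
Since $\rho$ is smooth on $[0,\infty)$ and $\rho(0)=0$, we have $h_i\in E\cap C^2[0,1]$. We claim that
\begin{equation}\label{flat}
h_i^\flat=\rho*g_i^\flat\quad\text{on }(0,T_*).
\end{equation}
On $(0,1]$ the equality holds by definition. Let $0<y<T_*-1$, and recall that $T_*<2$. Since $g_i^\sharp$ is even and $r(x)=\rho(x)-\rho(-x)$,
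\begin{align*}
(\rho*g_i^\flat)(1+y)-(\rho*g_i^\flat)(1-y)&=(\rho*g_i^\sharp)(y)-(\rho*g_i^\sharp)(-y)\\
&=(r*g_i^\sharp)(y)=0.
\end{align*}
The function $h_i^\flat$ has the same symmetry about $1$, which proves \eqref{flat}. By \eqref{Phi}, it follows that $\del(\Phi_{h_i}-\Lap\rho\cdot\Phi_{g_i})\geq T_*$.

For $0<\lambda<1/\|\rho\|_{L^1}$, define
\[
\tilde g_i=g_i+\lambda h_i,\qquad\Lap\tilde f(z)=\frac{\Lap f(z)}{1+\lambda\Lap\rho(\kappa(z))}.
\]
We have $|\Lap\rho(\kappa(z))|\leq\|\rho\|_{L^1}$ for $\Re z>0$. By the Paley--Wiener theorem, $\tilde f$ is a real function in $L^2(\R_+)$. It satisfies $\del(\Lap\tilde f)=t_0$ and tends to $f$ as $\lambda\to0$. Furthermore,
\[
Z_i=\lambda\,\Lap\tilde f\cdot\big((\Phi_{h_i}-\Lap\rho\cdot\Phi_{g_i})\circ\kappa\big),
\]
so $\del(Z_i)\geq t_0+T_*=T$ and the data agree.

Finally, suppose that $\tilde f=cf$ on $(0,T)$. Since
\[
\Lap(\tilde f-cf)=\Lap\tilde f\cdot\big((1-c-c\lambda\Lap\rho)\circ\kappa\big),
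\]
we get $\del(1-c-c\lambda\Lap\rho)\geq T_*>0$. As $\Lap\rho(x)\to0$ when $x\to+\infty$, this forces $c=1$. It then forces $\rho=0$ on $(0,T_*)$, contrary to the choice of $\rho$.
\end{proof}

The exceptional set in Theorem \ref{thm:uniq} does not depend on $f$, $T$, or the lower orders. Since $T_P$ decreases to one, the travel time across $D$, some finite number of samples suffices exactly when $T-t_0>1$. For $P=2$, the proof of (i) also covers the critical case $T-t_0=2$.

\subsection{Instability}

We now allow all orders $\alpha_n\leq2$. The right-hand side of \eqref{trace} is holomorphic for $\Re z>0$. Its boundary value on the imaginary axis is
\[
\hat u(0,\omega)=-\hat f(\omega)\int_DG_\omega(0,y)\dd B^H(y).
\]
We thus recover the formula of \cite{FYLW},
\[
V_f(\omega):=\mathbb V[\hat u(0,\omega)]=R(\omega)|\hat f(\omega)|^2.
\]
For $p>0$, let $\mathscr U_p$ be the unit ball of $\mathscr H_+^p$. The worst error in $|\hat f|$ that is compatible with an error $\delta$ in the standard deviation of the data is
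\[
\mathfrak m_p(\delta):=\sup\Big\{\big\||\hat f_1|-|\hat f_2|\big\|:\ f_1,f_2\in\mathscr U_p,\ \big\|V_{f_1}^{1/2}-V_{f_2}^{1/2}\big\|\leq\delta\Big\}.
\]

\begin{theorem}\label{thm:inst}
Let $H\in(0,1)$, and let $\gamma_\pm$ be given by \eqref{gamma}.
\begin{enumerate}
\item[(i)] If $\alpha_n<2$, then
\[
\lim_{|\omega|\to\infty}|\omega|^{\alpha_n(1+H)}R(\omega)=\frac{\Gamma(2H+1)\cos\big((1-2H)\pi\alpha_n/4\big)}{2\cos(\pi\alpha_n/4)}.
\]
\item[(ii)] If $\alpha_n=2$, then the lower and upper limits as $|\omega|\to\infty$ are
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|c|c}
&\liminf|\omega|^{\gamma_+}R(\omega)&\limsup|\omega|^{\gamma_-}R(\omega)\\ \hline
1<\beta<2&c_H/\sin(\pi\beta/2)&c_H/\sin(\pi\beta/2)\\
\beta=1&c_H\tanh\frac12&c_H\coth\frac12\\
0<\beta<1&c_H/2&2c_H/\sin^2(\pi\beta/2)
\end{array}
\]
In particular, $R(\omega)\to0$ if and only if $H+\beta>\frac12$, and $R$ is bounded if and only if $H+\beta\geq\frac12$.
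\item[(iii)] In all cases, and for every $p>0$,
\[
\mathfrak m_p(\delta)\asymp\delta^{\frac{2p}{2p+\gamma_+}},\qquad0<\delta\leq1.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Since $R$ is even, let $\omega\to+\infty$. If $\alpha_n<2$, or if $\alpha_n=2$ and $\beta>1$, then $a\to\infty$. Both bounds in \eqref{envelope} are then asymptotic to $1/(2a)$. Inserting \eqref{a} into \eqref{Rasym} gives (i) and the first row of (ii).

For $\alpha_n=2$, the factor in front of the last fraction in \eqref{Rasym} is $c_H\omega^{-1-2H}$. If $\beta=1$, then $a\to\frac12$, and the bounds in \eqref{envelope} tend to $\tanh\frac12$ and $\coth\frac12$. If $\beta<1$, then $a\to0$. The lower bound tends to $\frac12$, and the upper bound is asymptotic to
\[
\frac1{2a^2}\sim\frac{2\omega^{2-2\beta}}{\sin^2(\pi\beta/2)}.
\]
Each bound is attained at arbitrarily large frequencies. This gives the other two rows. The last statement of (ii) follows because $\gamma_-$ has the sign of $H+\beta-\frac12$.

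To prove (iii), let $v=|\hat f_1|-|\hat f_2|$ for an admissible pair, and let $\vartheta=2p/(2p+\gamma_+)$. We have $\int Rv^2\leq\delta^2$ and $\int\langle\omega\rangle^{2p}v^2\leq4$. By H\"older's inequality and \eqref{Rbounds},
\[
\|v\|^2\leq\Big(\int_\R\langle\omega\rangle^{-\gamma_+}v^2\dd\omega\Big)^\vartheta\Big(\int_\R\langle\omega\rangle^{2p}v^2\dd\omega\Big)^{1-\vartheta}\leq C\delta^{2\vartheta}.
\]
Conversely, let $W=\delta^{-2/(2p+\gamma_+)}$, and take $\omega_+\in[W,2W]$ from Corollary \ref{cor:R}. Set $f_1=c_0W^{-p}f_{\epsilon,\omega_+}$ and $f_2=0$. By \eqref{packet}, for small $\epsilon$,
\[
\|f_1\|_{\mathscr H^p}\leq Cc_0,\qquad\|V_{f_1}^{1/2}\|\leq Cc_0W^{-p-\gamma_+/2}=Cc_0\delta,\qquad\|\hat f_1\|\geq\tfrac12c_0\delta^\vartheta.
\]
The pair is admissible for a small $c_0$ independent of $\delta$, which gives the lower bound.
\end{proof}

The degree of ill-posedness is therefore $\gamma_+$, which is always positive. For a weakly damped wave equation with $H+\beta<\frac12$, the multiplier is unbounded along the resonances and decays like $|\omega|^{-1-2H}$ midway between them. The recovery of $|\hat f|$ is thus unstable in this case too, although $R$ does not tend to zero.

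\section{Conclusion}\label{sec:5}

We have determined the high-frequency behavior of the variance multiplier for \eqref{main} for all orders and Hurst indices. Its upper envelope gives the optimal time regularity of the solution, and its lower envelope gives the optimal stability of $|\hat f|$. When the highest order is two, we have also shown that $P/(P-1)$ is the critical observation time for recovering $\pm f$ from $P$ sample paths.

Uniqueness at exactly the critical time remains open for $P\geq3$. We have not proved a stability estimate for the recovery from finitely many paths, nor tested it numerically. It would also be of interest to find the corresponding exponents and critical times in several space dimensions.

\end{document}
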